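# Private Non-Convex Optimization without Bounded Gradients: Tight sample complexity from high to low privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Private optimizers clip their gradients before randomizing them. If the gradient noise only has bounded variance, a small clipping threshold creates bias and a large one requires strong randomization. Under local differential privacy, the best compromise needs order $\alpha^{-6}$ users to find an $\alpha$-stationary point, whereas non-private SGD needs order $\alpha^{-4}$.

We determine the optimal number of users up to constant factors, for noise with a bounded $p$-th moment, $1<p\le2$, under logarithmic side conditions. We show that (i) at privacy levels $\varepsilon\le1$, no sequentially interactive protocol improves on clipped SGD, even if users may compute arbitrary functions of their entire loss, and (ii) for $\varepsilon>1$, the extra cost of heavy tails decays as $e^{-\varepsilon}$, a rate that we attain with a new randomizer. We also obtain tight bounds for first-order methods run by a trusted curator whose iterates are private.

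## 1 Introduction

We study the problem of finding a point $x$ with $\|\nabla f(x)\|\le\alpha$, where

$$f(x)=\mathbb E_\xi[f_\xi(x)],\qquad x\in\mathbb R^d,\tag{1}$$

is $L$-smooth, possibly non-convex, and has initial suboptimality at most $\Delta$. Each of $n$ users holds one independent loss $f_\xi$ and sends one $\varepsilon$-differentially private message to a server. The standard method is

$$x_{t+1}=x_t-\eta\,\mathcal R\big(\mathrm{clip}_c(\nabla f_{\xi_t}(x_t))\big),\qquad \mathrm{clip}_c(g)=\min\{1,c/\|g\|\}\,g,\tag{2}$$

where $\mathcal R$ is an unbiased private randomizer on the ball of radius $c$.

Suppose that the stochastic gradients have variance $\sigma^2$ but are not bounded. Clipping then has a worst-case bias of order $\sigma^2/c$ (Koloskova et al., 2023), so one needs $c\gtrsim\sigma^2/\alpha$. For $\varepsilon\le1$ the randomizer has variance of order $dc^2/\varepsilon^2$. Method (2) therefore uses order $dL\Delta\sigma^4/(\varepsilon^2\alpha^6)$ users. *Does this cost come from clipping, or must every private method pay it?*

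The bound is a product of two factors: $L\Delta/\alpha^2$ descent steps, and the cost of one private heavy-tailed mean estimate. Each factor has a classical lower bound, but there are two obstacles to multiplying them. In the usual hard functions, a very weak estimate of the next descent direction is enough to advance. Moreover, a user who knows such a function can simply describe its minimizer. We give a construction that removes both shortcuts.

Our contributions are as follows.

- We prove a lower bound for all sequentially interactive protocols, with no oracle or computational restriction on the users. It already holds in polylogarithmic dimension (Theorem 3.1).
- We match it up to a constant with method (2), using a randomizer whose variance adapts to the norm of its input (Theorem 3.2).
- With a trusted curator, we show that clipped gradient descent is optimal among first-order methods whose iterates satisfy pure or concentrated differential privacy (Theorem 3.3).

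**Table 1.** Number of users for $p=2$, in units of $dL\Delta$ and up to constants. Here $\lambda=\log(\sigma^2/\alpha^2)\ge1$.

| privacy level | clipped SGD, worst-case optimal randomizer | this paper, upper and lower bound |
|---|---|---|
| $\varepsilon\le1$ | $\sigma^4/(\varepsilon^2\alpha^6)$ | $\sigma^4/(\varepsilon^2\alpha^6)$ |
| $1\le\varepsilon\le\lambda$ | $\sigma^4/(\varepsilon\alpha^6)$ | $\sigma^4/(e^{\varepsilon}\alpha^6)$ |
| $\varepsilon\ge2\lambda$ | $\sigma^4/(\varepsilon\alpha^6)$ | $\sigma^2/(\varepsilon\alpha^4)$ |

### 1.1 Main assumptions

**Assumption 1.1 (Smoothness).** The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 1.2 (Bounded moment).** The losses are differentiable. For some $p\in(1,2]$ and all $x$,

$$\mathbb E\nabla f_\xi(x)=\nabla f(x),\qquad \mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|^p\le\sigma^p.$$

Individual losses need not be Lipschitz or $L$-smooth.

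**Privacy model.** In a sequentially interactive $\varepsilon$-locally private ($\varepsilon$-LDP) protocol, user $t$ sends a message drawn from $Q_t(\cdot\mid f_{\xi_t})$. The channel $Q_t$ may depend on earlier messages and on public randomness. It must satisfy $Q_t(S\mid\phi)\le e^\varepsilon Q_t(S\mid\phi')$ for all events $S$ and all losses $\phi,\phi'$. The server then outputs $\hat x$. The protocol *succeeds* if $\Pr(\|\nabla f(\hat x)\|\le\alpha)\ge2/3$ for every distribution satisfying both assumptions.

**Notation.** We write

$$K=\frac{L\Delta}{\alpha^2},\qquad q=\Big(\frac\alpha\sigma\Big)^{\frac p{p-1}},\qquad \mathcal I(q)=q\,\min\{1,\varepsilon\}\,\log\big(1+q(e^\varepsilon-1)\big).$$

For $q\le1$ we have $\mathcal I(q)\le\varepsilon$, and $\mathcal I(bq)\le b^2\mathcal I(q)$ for $b\ge1$. The letter $C$ denotes a sufficiently large constant. All constants depend only on $p$.

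### 1.2 Related work

**Clipping.** Per-example clipping is the basis of DP-SGD (Abadi et al., 2016). Zhang et al. (2020) bound its bias under moment assumptions. Koloskova et al. (2023) give matching bounds on the error of clipped SGD at every threshold, and Das et al. (2023) analyze DP-SGD with heavy-tailed Lipschitz constants. Error feedback has been proposed to remove the bias (Zhang et al., 2024). Lower bounds for clipped SGD itself do not say whether such alternatives can do better.

**Non-private lower bounds.** Carmon et al. (2020) use chains of hidden directions to show that $\Omega(K)$ gradient queries are needed. Revealing each direction only with probability $q$ gives $\Omega(K/q)$ (Arjevani et al., 2023; Zhang et al., 2020). We use the same kind of rare, large noise. Those bounds require an oracle model and a dimension polynomial in $K$.

**Private lower bounds.** Duchi et al. (2018) study locally private mean estimation under moment conditions. Acharya et al. (2021) and Menart and Nikolov (2025) prove lower bounds for convex optimization with private oracles. For stationary points in the central model, Arora et al. (2023) prove a lower bound that comes from mean estimation, and argue informally that their larger upper bound is hard to improve with private oracles. We know of no published bound that multiplies the cost of privacy and heavy tails by $K$.

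**Tools.** Binary counters are a classical way to create long descent paths in local search. We hide ours using ideas from pointer chasing (Joseph et al., 2019) and hide-and-seek problems (Shamir, 2014). Our randomizer uses the cap mechanism of Bhowmick et al. (2018), in the Gaussian form of Asi et al. (2022).

## 2 Deterministic Construction

We first build a smooth function on which descent simulates an $h$-bit counter, with a new secret direction for every increment.

**Registers.** Fix $h\ge3$ and write $x=(z_1,\dots,z_h)$ with $z_j\in\mathbb R^{d_j}$. Here $d_j=\lfloor d/(2h)\rfloor$ for $j\ge2$, and $z_1$ takes the remaining $d_1\ge d/2$ coordinates. Greedy selection and Hoeffding's inequality give codebooks $\mathcal C_j\subset\{\pm d_j^{-1/2}\}^{d_j}$ with pairwise inner products at most $1/8$ and sizes

$$N_j=|\mathcal C_j|\ge e^{d_j/128}.$$

Let $N=\min_jN_j$. For $v\in\mathcal C_j$ and $z\in\mathbb R^{d_j}$, put

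$$r(z)=\sqrt{1+\|z\|^2},\qquad \hat z=z/r(z),\qquad \chi_v(z)=\langle v,z\rangle-\tfrac34r(z).$$

We call $\{\chi_v\ge0\}$ the *cone* of $v$. Distinct codewords have disjoint cones, because $\|v+v'\|\le3/2$.

Fix a smooth nondecreasing function $S$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set

$$R_j=\max\{(3/2)^j,\,2^j/h\},\qquad D_1=2,\qquad D_{j+1}=2D_j+3R_j.$$

For $v\in\mathcal C_j$, define a *switch* and a *ramp*, both functions of $z_j$ that vanish outside the cone of $v$:

$$s_v=S(\chi_v/R_j-1),\qquad \varphi_v=\int_0^{\chi_v}S(t)\,S(3-t/R_j)\,dt.$$

**The tree.** Take a complete binary tree with root at level $h$ and leaves at level $0$. Number the internal nodes $1,\dots,m=2^h-1$ by in-order traversal, and the leaves $1,\dots,m+1$ from left to right. Then leaf $i$ is the last leaf in the left subtree of node $i$, and leaf $i+1$ is the first leaf in its right subtree. Let $j(i)$ be the level of node $i$. The nodes at level $1$ are exactly the odd ones.

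Node $i$ has a *key* $v_i\in\mathcal C_{j(i)}$. Leaf $i\le m$ carries the function $V=-\langle v_i,\hat z_{j(i)}\rangle$, which points toward the next key. The last leaf carries $V=0$. If the left and right children of node $i$ carry $V^0$ and $V^1$, then node $i$ carries

$$V=V^0+s_{v_i}\,(V^1-V^0-D_{j(i)})-\varphi_{v_i}.\tag{3}$$

We also track the contribution of level $1$. Let $B=V$ at level $1$, and $B=B^0+s_{v_i}(B^1-B^0)$ at higher nodes. With $V$ and $B$ taken at the root, define

$$F(x)=V(x)+\kappa\sum_{j=1}^h r(z_j),\qquad\kappa=2^{-10}.$$

**Proposition 2.1.** *For every choice of keys:*

1. *$F(0)-\inf F\le14\cdot2^h$.*
2. *$\|\nabla^2F\|$, $\|\nabla^2B\|$ and $\|\nabla B\|$ are $O(1)$, and $\|\nabla F\|=O(h^2)$.*
3. *$F-B$ does not depend on the odd keys.*
4. *If $\|\nabla F(x)\|<\kappa/20$, then $z_1$ lies in the cone of the last key $v_m$.*

The proof is in Appendix A. The odd keys contain $\Omega(2^hd)$ bits, yet they enter only through $B$, whose gradient is bounded. We can therefore give $B$ to a small fraction of the users without violating Assumption 1.2.

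## 3 Private Stochastic Setting

### 3.1 A cost that no protocol avoids

**Theorem 3.1 (Lower bound).** *Suppose that*

$$K\ge C,\qquad \sigma\ge C\alpha\log^2K,\qquad d\ge C\big(\varepsilon+\log(nK)\big)\log K.$$

*Every sequentially interactive $\varepsilon$-LDP protocol that succeeds with $n$ users has*

$$n=\Omega\Big(\frac{Kd}{\mathcal I(q)}\Big).$$

*Proof sketch.* Every user receives a random version of $F$ in which the true cones are mixed with decoys of mean zero. The pointer to key $i+1$ is stored at an address that contains key $i$. As long as key $i$ is mostly unknown, a private message carries almost no information about later keys.

Only a fraction $O(q)$ of the users see the odd keys, and each message reveals $O(\mathcal I(q))$ nats about the current one. So each of the $\Omega(K)$ odd keys takes $\Omega(d/\mathcal I(q))$ users. The full proof is in Appendix B.3. ∎

**Comparison to clipped SGD.** For $p=2$ and $\varepsilon\le1$, the bound is $\Omega(dL\Delta\sigma^4/(\varepsilon^2\alpha^6))$. This is the cost of (2) at its best threshold. Adaptive thresholds, momentum, local steps and higher derivatives can improve it by at most a constant factor.

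### 3.2 Convergence results

**Theorem 3.2 (Upper bound).** *Let $K\ge1$, $\alpha\le\sigma$ and $0<\varepsilon\le d$. Run (2) with $c=32^{1/(p-1)}\alpha/q$, the randomizer of Lemma B.2 and a suitable constant step size, and output a uniformly random iterate. This protocol is $\varepsilon$-LDP and succeeds with*

$$n=O\Big(\frac{Kd}{\mathcal I(q)}\Big).$$

*Proof sketch.* Near a stationary point, the clipped gradient has second moment $O(qc^2)$, far below the worst case $c^2$. Our randomizer reports a dyadic scale together with a direction. It masks large inputs by occasionally reporting a large scale falsely. The rate of these false reports can fall as $e^{-\varepsilon}$, until their variance matches that of the true large gradients. See Appendices B.1 and B.2. ∎

**Comparison to prior work.** For $\varepsilon\le1$, the upper bound also follows from known analyses of clipping combined with a standard randomizer, and the new part is the lower bound. For $\varepsilon\ge1$, a randomizer tuned to worst-case inputs has variance of order $dc^2/\varepsilon$, which gives the middle column of Table 1.

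Bhowmick et al. (2018) privatize norm and direction separately. Their norm estimate has squared error of order $c^2e^{-2\varepsilon'/3}$, where $\varepsilon'\le\varepsilon$ is its share of the budget. Theorems 3.1 and 3.2 show that the optimal decay for our problem is $e^{-\varepsilon}$.

### 3.3 Extension to a trusted curator

Now let a curator hold $n$ losses, and let $\xi$ be uniform over them, so that $f$ is the empirical risk. A *first-order method* adaptively queries $T$ points, the last of which is its output. At each point it sees the values and gradients of all $n$ losses. We require the sequence of query points to be private with respect to replacing one loss. The internal state, such as an error-feedback buffer, is unrestricted.

Recall that $\rho$-zCDP bounds the Rényi divergence of every order $b>1$ by $b\rho$ (Bun and Steinke, 2016).

**Theorem 3.3.** *Let $K\ge C$, $\rho,\varepsilon\le1$ and $d\ge C\log K\log(TK)$. Consider first-order methods with at most $T$ queries.*

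1. *Under Assumptions 1.1 and 1.2 with $\sigma\ge C\alpha$, success requires*
$$n=\Omega\Big(\frac{\sqrt{Kd}}{q\sqrt\rho}\Big)\ \text{ for }\rho\text{-zCDP},\qquad n=\Omega\Big(\frac{Kd}{q\varepsilon}\Big)\ \text{ for }\varepsilon\text{-DP}.$$
*Noisy clipped gradient descent attains both bounds with $O(K)$ queries.*
2. *Suppose instead that Assumption 1.1 holds and every loss is $G$-Lipschitz and $L$-smooth, with $G\ge C\alpha\log^2K$ and $L\Delta\ge CG\alpha$. Then success under $\rho$-zCDP requires $n=\Omega\big(\sqrt{dGL\Delta/\rho}\;\alpha^{-3/2}\big)$.*

For $p=2$, the first part gives the optimal accuracy $\Theta\big((\sigma^2\sqrt{dL\Delta}/(n\sqrt\rho))^{1/3}\big)$. The second part gives the exponent $2/3$ that appears in the upper bound of Arora et al. (2023). It does not conflict with the faster rates of Lowy et al. (2024) for general losses, which search over exponentially many points. The proof is in Appendix B.4.

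## 4 Conclusion

Under the conditions of Theorem 3.1, finding a stationary point with local privacy takes $\Theta(Kd/\mathcal I(q))$ users. At high privacy, the trade-off between clipping bias and privacy noise limits every protocol. At lower privacy, the extra cost of heavy tails vanishes once $\varepsilon$ is of order $\log(1/q)$.

We do not treat fully interactive local protocols. In the central model, our lower bounds do not cover approximate differential privacy or methods that protect only their final output.

## References

- Abadi, Chu, Goodfellow, McMahan, Mironov, Talwar, Zhang. Deep learning with differential privacy. CCS, 2016.
- Acharya, Canonne, Mayekar, Tyagi. Information-constrained optimization: can adaptive processing of gradients help? NeurIPS, 2021.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
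- Arora, Bassily, González, Guzmán, Menart, Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
- Asi, Feldman, Talwar. Optimal algorithms for mean estimation under local differential privacy. ICML, 2022.
- Bhowmick, Duchi, Freudiger, Kapoor, Rogers. Protection against reconstruction and its applications in private federated learning. Preprint, 2018.
- Bun, Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
- Carmon, Duchi, Hinder, Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
- Das, Kale, Xu, Zhang, Sanghavi. Beyond uniform Lipschitz condition in differentially private optimization. ICML, 2023.
- Duchi, Jordan, Wainwright. Minimax optimal procedures for locally private estimation. JASA, 2018.
- Joseph, Mao, Neel, Roth. The role of interactivity in local differential privacy. FOCS, 2019.
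- Koloskova, Hendrikx, Stich. Revisiting gradient clipping: stochastic bias and tight convergence guarantees. ICML, 2023.
- Lowy, Ullman, Wright. How to make the gradients small privately. ICML, 2024.
- Menart, Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.
- Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS, 2014.
- J. Zhang, Karimireddy, Veit, Kim, Reddi, Kumar, Sra. Why are adaptive methods good for attention models? NeurIPS, 2020.
- X. Zhang, Bu, Wu, Hong. Differentially private SGD without clipping bias: an error-feedback approach. ICLR, 2024.

## A Deterministic proofs (Proposition 2.1)

**Values.** Since $\sum_{j\le h}R_j2^{-j}\le4$, we have $D_j\le7\cdot2^j$. Also $0\le\varphi_v\le3R_j$. By induction on (3), every level-$j$ function $V$ takes values in $[1-D_{j+1},1]$. Together with $r\ge r(0)$, this proves part 1. It also shows that in (3),

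$$V^1-V^0-D_{j(i)}\le0.\tag{4}$$

The difference $V-B$ obeys (3) started from zero at level $1$. This proves part 3.

**Derivatives.** We have $\nabla r=\hat z$ and

$$H:=\nabla^2r=(I-\hat z\hat z^\top)/r,\qquad r^{-3}I\preceq H\preceq r^{-1}I,\qquad H\hat z=r^{-3}\hat z.$$

Wherever a derivative of $s_v$ is nonzero, $r\ge\chi_v\ge R_j$. Hence $\|\nabla s_v\|=O(1/R_j)$ and $\|\nabla^2s_v\|=O(1/R_j^2)$. Ramps and leaf functions have first and second derivatives of size $O(1)$.

Let $g_j$ be the largest gradient norm of a level-$j$ function. By (3), $g_j\le g_{j-1}+O(1+2^j/R_j)$. Since $2^j/R_j\le\min\{(4/3)^j,h\}$, we get $g_j=O(\min\{(4/3)^j,h^2\})$. Differentiating (3) twice gives

$$\nabla^2V=(1-s)\nabla^2V^0+s\nabla^2V^1-\nabla^2\varphi+E,\qquad\|E\|=O\Big(\frac{2^j}{R_j^2}+\frac{g_{j-1}}{R_j}\Big)=O\big((8/9)^j\big).$$

Unroll this recursion. The weights on each level form a probability vector, so the leaves and the terms $E$ contribute $O(1)$ in total. Ramps on different levels act on different registers, so they contribute a block-diagonal matrix of norm $O(1)$.

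The function $B$ is a convex combination of level-$1$ functions, hence bounded. Its recursion increases the bounds on its first two derivatives by $O(1/R_j)$ at level $j$, which is summable. This proves part 2.

**Stationary points.** Given $x$, descend from the root, going left if the switch equals $0$ and right if it equals $1$. In both cases the switch has zero gradient. If we reach the last leaf, then $s_{v_m}=1$, and $z_1$ lies in the cone of $v_m$.

Otherwise we either stop at a node $i$ with $0<s_{v_i}<1$, or reach a leaf $i\le m$. Write $v=v_i$ and $z=z_{j(i)}$. Below node $i$, only leaf $i$ involves the register $z$. Therefore

$$g:=\nabla_zF=\kappa\hat z-\omega Hv-\theta\,(v-\tfrac34\hat z)\qquad\text{for some }\omega,\theta\ge0.$$

The ramp has slope one for $\chi_v\in[1,2R_{j(i)}]$. So if we stopped at node $i$, then $\theta\ge1$ by (4). If we reached leaf $i$, then $\omega=1$, and either $\theta=1$ or $\chi_v<1$. Three cases remain.

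- If $\theta\ge1$, then $\langle g,v\rangle\le\kappa-1/4$.
- If $\omega=1$ and $r\le8$, then $\langle g,v\rangle\le\kappa-8^{-3}=-\kappa$.
- If $\chi_v<1$ and $r>8$, then $y:=\langle v,\hat z\rangle<7/8$ and $\|\hat z\|^2>63/64$. Moreover,
$$\langle Hv,v-\hat z\rangle\ge(1-y)r^{-3}\ge0,\qquad\langle v-\tfrac34\hat z,v-\hat z\rangle\ge(1-y)(1-\tfrac34y)\ge0.$$
Hence $\langle g,v-\hat z\rangle\le\kappa(y-\|\hat z\|^2)\le-7\kappa/64$, while $\|v-\hat z\|\le2$.

In each case $\|g\|\ge\kappa/20$, which proves part 4. ∎

**Scaling.** Let $L_F=O(1)$ bound the Hessian of $F$, and let $a=40\alpha/\kappa$. We turn a function $\Phi$ into a loss through

$$x\mapsto\frac{a^2L_F}{L}\,\Phi\Big(\frac{Lx}{aL_F}\Big).\tag{5}$$

This multiplies gradients by $a$. For $K\ge C$, we can choose $h$ with $2^h=\Theta(K)$ so that the image of $F$ satisfies Assumption 1.1. Every $\alpha$-stationary point of this image corresponds to a point in the cone of $v_m$. In the lower bounds we describe points in the unscaled coordinates.

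## B Stochastic proofs

### B.1 Descent with clipped gradients

The next lemma follows the case distinction of Koloskova et al. (2023), with the moment bound on the bias from Zhang et al. (2020). Let $c=32^{1/(p-1)}\alpha/q$, so that $\sigma^pc^{1-p}=\alpha/32$ and $c\ge32\sigma$. At a point $x$, write

$$g=\nabla f_\xi(x),\qquad\bar g=\mathbb E\,\mathrm{clip}_c(g),\qquad\gamma=\min\{\|\nabla f(x)\|,c\}.$$

**Lemma B.1.** *We have $\|\bar g\|\le2\gamma+\alpha$ and $\mathbb E\|\mathrm{clip}_c(g)\|^2\le2\gamma^2+qc^2$. Suppose that, given the past, each update direction has mean $\bar g$ and second moment at most $\Gamma(\alpha^2+\gamma^2)$. With $\eta=1/(256L\Gamma)$ and $T\ge4096\,\Gamma K$ steps from $x_0=0$, a uniformly random iterate among $x_0,\dots,x_{T-1}$ is $\alpha$-stationary with probability at least $2/3$.*

*Proof.* Let $e=\|g-\nabla f\|$. If $\|\nabla f\|\le c/2$, then

$$\|\bar g-\nabla f\|\le\mathbb E[e\,\mathbf 1\{e>c/2\}]\le2\sigma^pc^{1-p}=\alpha/16.$$

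If $\|\nabla f\|>c/2$, then $\|\bar g\|\le c\le2\gamma$. Since clipping is 1-Lipschitz, also $\|\bar g-\mathrm{clip}_c(\nabla f)\|\le\sigma\le\gamma/16$. In both cases $\|\bar g\|\le2\gamma+\alpha$ and

$$\langle\nabla f,\bar g\rangle\ge\gamma^2/2-\alpha^2/512.$$

Next, $\|\mathrm{clip}_c(g)\|\le\gamma+\min\{c,e\}$. Its second moment is therefore at most $2\gamma^2+2\sigma^pc^{2-p}\le2\gamma^2+qc^2$.

By smoothness, each step decreases $f$ in expectation by at least $\eta(\gamma^2/4-\alpha^2/256)$. For the random iterate this gives $\mathbb E\gamma^2\le4\Delta/(\eta T)+\alpha^2/64\le\alpha^2/3$. The claim follows from Markov's inequality and $c>\alpha$. ∎

### B.2 The randomizer (Theorem 3.2)

**Lemma B.2.** *For $q\le1$ and $\varepsilon\le d$, there is an unbiased $\varepsilon$-LDP randomizer on $\{\|g\|\le c\}$ with*

$$\mathbb E\|\mathcal R(g)\|^2=O\Big(\frac{dq}{\mathcal I(q)}\big(qc^2+\|g\|^2\big)\Big).$$

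*Proof.* Set

$$E=e^\varepsilon-1,\qquad w=\min\{1,\max\{q,1/E\}\},\qquad y=wE,\qquad\beta=\frac y{2+2y}.$$

Let $J$ be the largest integer with $4^{-J}\ge w$, and let $c_j=2^{-j}c$ for $0\le j\le J$. For a standard normal variable $X$, choose $t\ge0$ with $\Pr(X\ge t)=1/(2+y)$, and put $\mu=\mathbb E[X\mid X\ge t]$. Gaussian tail bounds show that both $\mu^2$ and $\mathbb E[X^2\mid X\ge t]$ are $\Theta(\log(2+y))$.

Draw a pair $(j,U)$ as follows.

- With probability $1-\beta$, ignore $g$. Give probability $w$ to each $j<J$, and probability $1-Jw\ge w$ to $j=J$. Draw $U\sim\mathcal N(0,I_d)$ independently.
- With probability $\beta$, take the largest $j\le J$ with $c_j\ge\|g\|$. Draw a unit vector $u$ with $\mathbb Eu=g/c_j$, by putting a random sign on the direction of $g$. Draw $U\sim\mathcal N(0,I_d)$ conditioned on $\langle U,u\rangle\ge t$.

Output $c_jU/(\beta\mu)$. Its mean is $g$.

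Relative to the law of the first branch, the density of $(j,U)$ lies between $1-\beta$ and

$$1-\beta+\beta(2+y)/w=(1-\beta)e^\varepsilon.$$

This proves privacy.

In the first branch $\mathbb Ec_j^2\le6wc^2$. In the second, $c_j^2\le4\|g\|^2+4wc^2$. In both, $\mathbb E\|U\|^2=O(d)$ because $\varepsilon\le d$. As $w\ge q$,

$$\mathbb E\|\mathcal R(g)\|^2=O\Big(\frac{w/q}{\min\{1,y\}^2\log(2+y)}\Big)\cdot d\,(qc^2+\|g\|^2).$$

The fraction has order $1/(qE^2)$ if $E\le1$, order $1/(qE)$ if $1\le E\le1/q$, and order $1/\log(2+qE)$ if $E\ge1/q$. Each of these is $O(q/\mathcal I(q))$. ∎

Since $qc=O(\alpha)$, the update direction in (2) satisfies Lemma B.1 with $\Gamma=O(d/\mathcal I(q))$. Each step uses one user, which proves Theorem 3.2. ∎

### B.3 Lower bound (Theorem 3.1)

Draw the keys independently and uniformly from their codebooks.

**Addresses and cells.** An *address* of level $j$ is a string $A=(A_h,\dots,A_{j+1})$ with $A_l\in\mathcal C_l\cup\{0\}$. The root has the empty address. If node $i$ has address $A$, its children have addresses $A0$ and $Av_i$. The addresses of node $i$ and of leaf $i$ depend only on $v_1,\dots,v_{i-1}$.

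Let $\tau=10^{-3}$. For $v\in\mathcal C_j$, let $\nu_v$ be the law obtained by multiplying each coordinate of $v/\tau$ by an independent sign of mean $\tau$. A draw from $\nu_v$ has mean $v$ and norm $1/\tau$. If $\bar\nu_j$ is the average of $\nu_v$ over $\mathcal C_j$, then

$$\nu_v\le\Big(\frac{1+\tau}{1-\tau}\Big)^{d_j}\bar\nu_j\le\sqrt{N_j}\;\bar\nu_j.\tag{6}$$

Each user has a bit $Z\sim\mathrm{Bernoulli}(\pi)$, with $\pi$ chosen below, and a table of *cells*. All of these are independent. The cells and their default laws are:

- A *gate* $\zeta_{A,u}$ for every address $A$ of level $j\ge1$ and every $u\in\mathcal C_j$. It equals $1$ with probability $1/h$ and $-1/(h-1)$ otherwise, so its mean is zero.
- A *pointer* $Y_A\sim\bar\nu_{j(A)}$ for every level-$0$ address that contains a zero. Here $j(A)$ is the smallest $j$ with $A_j=0$.

*Planting node $i$* changes two cells. The pointer at the address of leaf $i$ is drawn from $\nu_{v_i}$, and the gate for $v_i$ at the address of node $i$ is set to $1$.

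**The losses.** At level $0$, let $\tilde V_A=-\langle Y_A,\hat z_{j(A)}\rangle$, or $\tilde V_A=0$ if $A$ contains no zero. At level $j\ge1$, let

$$\tilde V_A=\tilde V_{A0}+\sum_{u\in\mathcal C_j}\zeta_{A,u}\big[s_u(\tilde V_{Au}-\tilde V_{A0}-D_j)-\varphi_u\big].$$

Let $\tilde B_A=\tilde V_A$ at level $1$, and $\tilde B_A=\tilde B_{A0}+\sum_u\zeta_{A,u}s_u(\tilde B_{Au}-\tilde B_{A0})$ at higher levels. Taking both functions at the root, the user's loss is the image under (5) of

$$\tilde F=\kappa\sum_jr(z_j)+(\tilde V-\tilde B)+\frac Z\pi\tilde B.$$

Let $\mathcal P_i$ be the law of this loss when nodes $1,\dots,i$ are planted. It depends only on $v_1,\dots,v_i$. The real users draw from $\mathcal P_m$.

The gates at an address are independent of the cells below it. Under $\mathcal P_m$, induction on the level therefore gives $\mathbb E\tilde V=V$ and $\mathbb E\tilde B=B$. Hence $\mathbb E\tilde F=F$.

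Near any point, at most one $u$ contributes to each sum, because cones are disjoint. The two children then have total absolute weight $|1-\zeta s|+|\zeta s|\le1+2/(h-1)$, whose $h$-th power is $O(1)$. So the recursions of Appendix A still give $|\tilde V_A|=O(2^j)$, $\|\nabla\tilde V\|=O(h^2)$ and $\|\nabla\tilde B\|=O(1)$. Consequently,

$$\mathbb E\|\nabla f_\xi-\nabla f\|^p=O\big(\alpha^p(h^{2p}+\pi^{1-p})\big).$$

Take $\pi$ to be a large constant multiple of $q$. Since $\sigma\ge C\alpha\log^2K$, we have $\pi\le1$ and Assumption 1.2 holds.

For a channel $Q$, we write $Q\mathcal P$ for the law of its message when the loss has law $\mathcal P$.

**Lemma B.3 (The current key).** *Let $i$ be odd, let $Q$ be $\varepsilon$-LDP, and let $b=1/(1+\varepsilon)$. Put $M=Q\mathcal P_i$, $M'=Q\mathcal P_{i-1}$ and $\Lambda=dM/dM'$. Then $\mathbb E_M\Lambda^b\le1+4b\,\mathcal I(\pi)$.*

*Proof.* If $Z=0$, the loss involves only gates of levels at least $2$, which planting node $i$ does not change. Thus $M-M'$ is $\pi$ times the difference of two output laws of $Q$. Privacy gives

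$$\mathrm{TV}(M,M')\le\pi\min\{1,\varepsilon\},\qquad|M-M'|\le\pi(e^\varepsilon-1)\min\{M,M'\}.$$

Hence $|\log\Lambda|\le\ell:=\log(1+\pi(e^\varepsilon-1))\le\varepsilon$. As $b\ell\le1$, we get $|\Lambda^b-1|\le2b\ell$. By Jensen's inequality $\mathbb E_{M'}\Lambda^b\le1$, so

$$\mathbb E_M\Lambda^b\le1+\int(\Lambda^b-1)\,d(M-M')\le1+4b\ell\,\mathrm{TV}(M,M').\qquad∎$$

Let $\mathcal P_i'$ be obtained from $\mathcal P_i$ by planting the pointer of node $i+1$, but not its gate.

**Lemma B.4 (Later keys).** *Fix an $\varepsilon$-LDP channel $Q$ and $1\le i<m$. Then*

$$\mathbb E\big[\mathrm{TV}(Q\mathcal P_i,Q\mathcal P_i')\mid v_1,\dots,v_{i-1}\big]\le e^\varepsilon\sqrt h\,N_{j(i)}^{-1/4},\tag{7}$$

$$\mathbb E\big[\mathrm{TV}(Q\mathcal P_i',Q\mathcal P_{i+1})\mid v_1,\dots,v_i\big]\le e^\varepsilon\sqrt h\,N_{j(i+1)}^{-1/4}.\tag{8}$$

*Proof.* The density of $Q(\cdot\mid\phi)$ with respect to the probability measure $Q(\cdot\mid0)$ is at most $e^\varepsilon$. By Fubini's theorem and Cauchy–Schwarz, it suffices to prove the following. For any fixed function $\psi$ of the cells and of $Z$ with $|\psi|\le1$, the change $\delta$ in its expectation has mean square at most $h/\sqrt{N_j}$, for the relevant level $j$.

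For a collection of cells $W$ and another cell $X$, write $\psi_X=\mathbb E[\psi\mid W,X]-\mathbb E[\psi\mid W]$. Under a product law, these are projections of $\psi$ onto mutually orthogonal subspaces. Therefore

$$\sum_X\mathbb E\psi_X^2\le1.\tag{9}$$

For (7), take as base law the one with nodes $1,\dots,i-1$ planted. Let $W$ consist of the pointer at leaf $i$ and all gates at node $i$. For each possible value $u$ of $v_i$, let $X_u$ be the pointer at the resulting address of leaf $i+1$. That address contains $u$, so these cells are distinct. They lie outside $W$ and have their default laws.

Given $(v_i,v_{i+1})=(u,u')$, the change $\delta$ is the mean of $\psi_{X_u}$ when $W$ is planted with $u$ and $X_u\sim\nu_{u'}$. By (6), the planted law of $W$ has density at most $h\sqrt{N_{j(i)}}$. Averaging $\nu_{u'}$ over $u'$ returns the default law of $X_u$. Jensen's inequality thus gives

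$$\mathbb E_{u'}\delta^2\le h\sqrt{N_{j(i)}}\;\mathbb E\psi_{X_u}^2.$$

Average over $u$ and apply (9).

For (8), take as base law the one with nodes $1,\dots,i$ planted. Let $W$ be the pointer at leaf $i+1$, and let $X_u$ be the gate for $u$ at node $i+1$. Given $v_{i+1}=u$, the change $\delta$ is the mean of $\psi_{X_u}$ when $W\sim\nu_u$ and $X_u=1$. This law has density at most $h\sqrt{N_{j(i+1)}}$, and we conclude in the same way. ∎

**An ideal experiment.** Let $n_0=\lfloor\log N_1/(64\,\mathcal I(\pi))\rfloor$. Since $\mathcal I(\pi)\le\varepsilon$ and $d\ge C\varepsilon$, we have $n_0=\Omega(d/\mathcal I(q))$. Suppose that $n\le n_0(m-1)/2$, and split the users into consecutive groups of size $n_0$.

In the *ideal experiment*, group $k$ draws from $\mathcal P_{2k-1}$. The output is then independent of $v_m$. As cones are disjoint, it lies in the cone of $v_m$ with probability at most $1/N_1$.

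Within the group that uses $\mathcal P_i$, consider the running product of the likelihood ratios $d(Q_t\mathcal P_i)/d(Q_t\mathcal P_{i-1})$ of its messages. Call the group *bad* if this product ever exceeds $N_1^{1/8}$. By Lemma B.3 and the maximal inequality for nonnegative supermartingales, this has probability at most

$$e^{4bn_0\mathcal I(\pi)}N_1^{-b/8}\le N_1^{-b/16}.$$

**Coupling with the real experiment.** Use the same keys and public randomness in both experiments. Couple the messages maximally while the transcripts agree. Consider a user $t$ in the group that uses $\mathcal P_i$. The probability that the first disagreement occurs at $t$, with no group bad before $t$, is at most

$$\mathbb E_{\rm ideal}\big[\mathbf 1\{\text{no group bad before }t\}\;\mathrm{TV}(Q_t\mathcal P_i,Q_t\mathcal P_m)\big].$$

Apply the triangle inequality along $\mathcal P_i,\mathcal P_i',\mathcal P_{i+1},\dots,\mathcal P_m$. In the ideal experiment, $(Q_t,v_1,\dots,v_i)$ is independent of the later keys. So Lemma B.4 bounds every term except the first by $e^\varepsilon\sqrt h\,N^{-1/4}$.

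For the first term, change measure to the experiment in which the current group uses $\mathcal P_{i-1}$. On the indicated event this costs a factor of at most $N_1^{1/8}$. After the change, $(Q_t,v_1,\dots,v_{i-1})$ is independent of $(v_i,v_{i+1})$. Since $j(i)=1$, inequality (7) bounds the term by $e^\varepsilon\sqrt h\,N_1^{-1/8}$.

**Wrapping up.** By Proposition 2.1, the real output is $\alpha$-stationary with probability at most

$$N_1^{-1}+mN_1^{-b/16}+2nm\,e^\varepsilon\sqrt h\,N^{-1/8}.$$

We have $\log N_1\ge d/256$, $\log N=\Omega(d/\log K)$ and $m=\Theta(K)$. The condition on $d$ therefore makes this probability smaller than $1/2$, and the protocol fails for some fixed choice of keys. Success thus requires $n>n_0(m-1)/2=\Omega(Kd/\mathcal I(q))$. ∎

### B.4 Trusted curator (Theorem 3.3)

Let the keys again be uniform. Let $\pi\le1$ be a large constant multiple of $q$, and put $k=\lceil\pi n\rceil$. Before the scaling (5), give $k$ records the loss $F-B+(n/k)B$ and all others the loss $F-B$. The average is $F$. After scaling, the $p$-th moment of the noise is $O(\alpha^p\pi^{1-p})\le\sigma^p$.

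**The queries visit every cone.** Say that $x$ *hits* node $i$ if $z_{j(i)}$ lies in the cone of $v_i$. Define the *$i$-truncated* losses by setting the switches and ramps of all nodes after $i$ to zero. Leaf $l+1$ lies in the right subtree of node $l$, so it has weight zero when $l>i$. The truncated losses therefore depend only on $v_1,\dots,v_{i+1}$. They agree with the true losses near every point that hits no node after $i$.

Let $i_t$ be the largest node hit by the first $t$ queries, or $0$ if there is none. On the event $i_t=i$, query $t+1$ equals the query that the method makes on the $i$-truncated losses with the same random seed. The latter is independent of $v_l$ for $l\ge i+2$, so it hits such a node with probability at most $1/N$.

By a union bound, $i_{t+1}\le i_t+1$ for all $t$, except with probability $Tm^2/N\le1/6$. An $\alpha$-stationary output hits node $m$. So a successful method hits every node with probability at least $1/2$.

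**Information in the queries.** The query sequence $X$ determines a list of at most $T$ words of $\mathcal C_1$, namely those whose cones it visits. With probability at least $1/2$, this list contains all $2^{h-1}$ odd keys. If $X$ were independent of the odd keys, that probability would be at most $(T/N_1)^{2^{h-1}}$. Data processing gives

$$I(v_{\rm odd};X\mid v_{\rm even})\ge2^{h-2}\log(N_1/T)-\log2=\Omega(2^hd).\tag{10}$$

Compare with the dataset in which every record has the loss $F-B$. It depends only on the even keys and differs from ours in $k$ records. By group privacy, the KL divergence between the two laws of $X$ is at most $k^2\rho$ under $\rho$-zCDP (Bun and Steinke, 2016), and at most $k\varepsilon$ under $\varepsilon$-DP. These quantities bound the left side of (10).

Since $\rho,\varepsilon\le1$, it follows that $k\ge2$, and hence $k\le2\pi n$. Therefore

$$n=\Omega\Big(\frac{\sqrt{2^hd}}{\pi\sqrt\rho}\Big)\qquad\text{and}\qquad n=\Omega\Big(\frac{2^hd}{\pi\varepsilon}\Big),\tag{11}$$

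respectively. These are the lower bounds of part 1.

**Smooth Lipschitz losses.** For part 2, let $\pi$ be a large constant multiple of $\alpha/G$. Apply (5) with $L$ replaced by a small constant multiple of $\pi L$. By Proposition 2.1 and $n/k\le1/\pi$, each loss is $L$-smooth and has gradient norm $O(\alpha h^2+\alpha/\pi)\le G$. Assumption 1.1 now allows $2^h=\Theta(L\Delta/(G\alpha))$. Substituting into (11) proves part 2.

**Upper bounds.** Run $T=O(K)$ steps in the direction $\bar g$ plus independent centered noise. Replacing one record changes $\bar g$ by at most $2c/n$.

- For $\rho$-zCDP, use Gaussian noise with variance $2Tc^2/(n^2\rho)$ per coordinate.
- For $\varepsilon$-DP, use noise with density proportional to $\exp(-\varepsilon n\|z\|/(2cT))$. Its second moment is $d(d+1)\big(2cT/(\varepsilon n)\big)^2$.

By composition, the whole sequence of iterates is private. Since $c=O(\alpha/q)$, the noise has second moment at most $\alpha^2$ once $n$ is a large constant times the corresponding bound in part 1. Lemma B.1 then applies with $\Gamma=8$. ∎
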